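\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\perp\!\!\!\!\perp}
\newcommand{\NIE}{{\rm NIE}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ploc}{\mathcal P_{\rm loc}}
\newcommand{\Pden}{\mathcal P_{\rm dense}}

\title{The Efficiency Bound and Minimax Rates for Mediation Analysis with Many Mediators, a Linear First Stage and a Separately Observed Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shared instruments identify natural direct and indirect effects when one study records the mediators and another records the outcome. We study how well these effects can be estimated when the number $p$ of mediators is comparable to, or larger than, the size $n_1$ of the mediator study. We assume a randomized exposure, independent instruments with a known law, and a well-conditioned linear first stage with bounded noise covariance and bounded exposure effect. The outcome is an arbitrary bounded function of the mediators, the exposure and unmeasured confounders. No sparsity is assumed.

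For Gaussian instruments with known slopes, a binary outcome and proportional $p$ and sample sizes, we find the exact local minimax variance around a finite-dimensional reference model. It exceeds the classical efficiency bound by $e^\tau-1$ times a weighted outcome variance, where $\tau$ is the total sampling variance of the exposure's estimated effects on the mediators. When each Gaussian or discrete instrument acts on one mediator, we determine the minimax rate for all $p$, $n_1$ and outcome sample sizes $n_0$, up to a factor $n_0^{o(1)}$. For $p\ge n_1^{1+\epsilon}$ it is $1/n_1+\min(1,p/n_0)$, so a large outcome study compensates for a small mediator study. When Gaussian instruments may act on every mediator, it cannot. The risk is then $n_1^{-\Theta(1/\log(2+p/n_1))}$ for every $n_0\ge n_1$.
\end{abstract}

\section{Introduction}

A genetic variant seldom acts on disease through a single gene. The question of interest is often how much of its effect passes through a pathway, or through the whole transcriptome. Natural direct and indirect effects \citep{rg} formalize this question, with a mediator $M$ that has tens to thousands of coordinates. The data typically come in two parts. A small expression study records $M$, a large association study records the outcome $Y$, and both record genotypes.

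\citet{lw} showed that such data can identify mediation effects under unmeasured confounding. Their bridge function reweights shared instrumental variables (IVs) until the exposed have the mediator distribution of the unexposed. They obtained the efficiency bound under mutual completeness, together with one-step estimators that attain it when the nuisance functions converge quickly enough. They also cautioned that such convergence may be out of reach in moderate or high dimension.

Pathway-level questions lie in exactly that regime. When the number of mediators is comparable to the size of the mediator study, even a parametric bridge cannot be estimated consistently without sparsity. This raises three questions. Is root-$n$ estimation still possible without a model for the outcome? If it is, what replaces the efficiency bound? And can a very large outcome study make up for a small mediator study?

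\subsection{Contribution}

We answer these questions for a randomized exposure, $p$ independent instruments with a known law, and a linear first stage that satisfies the bounds in Condition~\ref{c:bound}. The outcome only has to be bounded. In particular, the mediators may interact with each other and with unmeasured confounders. Write $n_0$ and $n_1$ for the sizes of the outcome and mediator studies.

Theorem~\ref{t:eff} gives an exact efficiency bound when $p\asymp n_0\asymp n_1$. It applies to Gaussian instruments with known slopes and a binary outcome, locally around a finite-dimensional reference model. Root-$n$ estimation remains possible, but the classical bound is unattainable. The excess variance is proportional to $e^\tau-1$, where $\tau$ is of order $p/n_1$. A one-step estimator built on an essentially unbiased, though inconsistent, estimate of the bridge attains the new bound.

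Theorem~\ref{t:loc} treats all $(p,n_0,n_1)$ when each instrument acts on its own mediator with an unknown slope. The instruments may be Gaussian scores or discrete genotypes. The upper and lower bounds agree up to $n_0^{o(1)}$, and up to constants when $p=O(n_1)$ or $p\ge n_1^{1+\epsilon}$. An outcome study with $n_0\gg p$ gives consistency however slowly $n_1$ grows. Proposition~\ref{p:sq} shows that, when $p\ge n_1^{1+\epsilon}$, statistical query algorithms of polynomial complexity cannot realize this gain.

Theorem~\ref{t:dense} allows Gaussian instruments to act on all mediators through an unknown matrix, with $n_0\ge n_1$. Root-$n_1$ estimation is then possible when $p/n_1$ is below one constant and impossible when it is above another. Consistency holds if and only if $p\le n_1^{1+o(1)}$, whatever the size of the outcome study.

\subsection{Related Work}

The closest work is \citet{lw}. Their first stage is nonparametric, they allow covariate and exposure shifts between sources, and they exclude mediator--confounder interaction. We restrict the first stage and the sampling design, and in return we allow that interaction and a growing dimension. Our identification step is an instance of their bridge construction. Using an instrument to offset the effect of the exposure on the mediator also appears in \citet{fh}.

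\citet{schur} study unpaired IV data with a linear outcome, a fixed number of treatments and a growing number of instruments. Recent theory for high-dimensional mediation uses linear \citep{lms} or sparse single-index \citep{zhao} models. For treatment effects with proportionally many covariates and parametric nuisance models, \citet{cw} and \citet{clm} construct debiased estimators, and \citet{jiang} compute the variance inflation of a particular estimator. \citet{ab} estimate the mean of an arbitrary bounded function under a Gaussian mean shift to accuracy $\epsilon$, using order $p/\epsilon^2$ samples. To our knowledge, no earlier result gives the exact inflation that every estimator must incur without an outcome model, or the minimax trade-off between the two study sizes.

Several of our tools are borrowed. Unbiased estimation of Taylor polynomials by $U$-statistics underlies higher-order influence functions \citep{hoif} and the estimation of known smooth functionals \citep{kl}. Here the functional is itself unknown, and its natural domain is a Fock space \citep{janson}. Fitting a regression that is accurate for every candidate weight is the idea of \citet{kim}. \citet{kv} combine polynomial approximation of a matrix inverse with unbiased estimation of matrix products, and obtain a trade-off for explained variance that resembles Theorem~\ref{t:dense}. The lower bounds use the second-moment method, the correlation argument for statistical queries \citep{feldman}, and sequential Gaussian conditioning \citep{bolt}.

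\subsection{Notation and Setup}

Let $T\in\{0,1\}$ be the exposure, $Z\in\mathbb R^p$ the instruments, $M\in\mathbb R^p$ the mediators, $Y$ the outcome, and $U$ unmeasured confounders of any dimension. In each exposure arm, the outcome study has $n_0$ independent copies of $(Z,Y)$ and the mediator study has $n_1\ge4$ independent copies of $(Z,M)$. The two studies are independent samples from one population. The target is
\[
\NIE=E[Y(1,M(1))]-E[Y(1,M(0))],
\]
and the minimax risk over a model $\mathcal P$ is $R(\mathcal P)=\inf_{\widehat\psi}\sup_{P\in\mathcal P}E_P(\widehat\psi-\NIE)^2$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For matrices, $\|\cdot\|$ is the operator norm. For functions of $Z$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(P_Z)$. We set $\mu(z)=E[Y\mid T=1,Z=z]$, and $\mathbb P_{n_0}$ is the average over the exposed arm of the outcome study. Positive constants $c,C$ may change from line to line and never depend on $p$, $n_0$ or $n_1$. Proofs are in the Supplementary Material.

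\section{Identification Using IVs}

The data are generated by the structural equations
\[
M=f_M(T,Z,U,\varepsilon_M),\qquad Y=f_Y(M,T,U,\varepsilon_Y),
\]
with $M(t)=f_M(t,Z,U,\varepsilon_M)$ and $Y(t,m)=f_Y(m,t,U,\varepsilon_Y)$. Covariates that are independent of $(T,Z)$ can be absorbed into $U$.

\begin{assumption}[Randomized exposure and instruments]\label{a:rand}
$T$, $Z$ and $(U,\varepsilon_M,\varepsilon_Y)$ are mutually independent, $\varepsilon_M\ind\varepsilon_Y\mid U$, and the law of $Z$ is known.
\end{assumption}

\begin{assumption}[Linear first stage]\label{a:first}
For an unknown $\theta\in\mathbb R^p$, one of the following designs holds.
\begin{itemize}
\item[{\rm(G)}] $Z\sim N(0,I_p)$ and $M=\Gamma\{Z+(1-T)\theta\}+V$, where $V$ is a function of $(U,\varepsilon_M)$ with an unknown law.
\item[{\rm(S)}] The $Z_j$ are independent, with mean zero and variance one. Given $(T,Z,U)$, the $M_j$ are independent with laws $P_{j,U}+\{Z_j+(1-T)\theta_j\}\Delta_{j,U}$, for unknown probability measures $P_{j,U}$ and signed measures $\Delta_{j,U}$. In this design, $\Gamma$ is the diagonal matrix with entries $\cov(M_j,Z_j\mid T=1)$.
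\end{itemize}
\end{assumption}

Design (G) idealizes polygenic scores. Design (S) allows single genotypes that act additively on discrete or continuous mediators. In both, $E[M\mid T,Z]$ equals $\Gamma\{Z+(1-T)\theta\}$ plus a constant. The vector $\theta$ expresses the effect of removing the exposure in units of the instruments.

\begin{condition}[Boundedness]\label{c:bound}
$|Y|\le1$. For a known constant $B\ge4$, we have $|\theta|\le B$, the singular values of $\Gamma$ lie in $[1/B,B]$, and $\|\cov(M\mid T,Z)\|\le B^2$. In design {\rm(S)}, $|Z_j|\le B/4$.
\end{condition}

The bound on $|\theta|$ is an overlap condition. It permits a few large effects or many small ones. Among laws satisfying these restrictions, $\Ploc$ denotes the model with \emph{local} instruments, meaning either design (S) or design (G) with diagonal $\Gamma$. Statements about $\Ploc$ hold for each of the two designs. We write $\Pden$ for design (G) with general $\Gamma$.

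\begin{lemma}[The bridge function and its expansion]\label{l:bridge}
For $x\in\mathbb C^p$, let $w_x(z)=\exp(x^\top z-x^\top x/2)$ in design {\rm(G)} and $w_x(z)=\prod_j(1+x_jz_j)$ in design {\rm(S)}. Under Assumptions~\ref{a:rand} and \ref{a:first} with $|Y|\le1$,
\[
\NIE=\langle\mu,1-w_\theta\rangle .
\]
Moreover, $w_x=\sum_{k\ge0}w_k[x^{\otimes k}]$, where $w_0=1$ and the $w_k$ are linear maps from $k$-tensors to $L^2(P_Z)$ with mutually orthogonal ranges and norms at most $1/\sqrt{k!}$.
\end{lemma}

Write $w_{k,x}=w_k[x^{\otimes k}]$ and $\Psi_f(x)=\langle f,w_x\rangle$. The lemma gives $\|w_{k,x}\|^2\le|x|^{2k}/k!$ and $\|w_x\|^2\le e^{|x|^2}$. It also shows that the degree-$k$ coefficient tensor of $\Psi_f$ has norm at most $\|f\|/\sqrt{k!}$. Hence $\Psi_f$ and $\nabla\Psi_f$ are bounded and Lipschitz on each ball, with constants $C\|f\|$ that are free of $p$. This holds however rough $f$ is.

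\section{Methods}

Although the bridge cannot be estimated consistently, each term of its expansion can be estimated without bias. Let $X_1,\dots,X_n$ be independent and identically distributed vectors with mean $\eta$ and covariance at most $\Sigma$. Let $F(x)=\sum_{k\le K}F_k[x,\dots,x]$ be a polynomial of degree $K\le n$, where the $F_k$ are symmetric multilinear maps into a real Hilbert space. Its $U$-statistic is
\[
\widehat F=\sum_{k\le K}\frac1{(n)_k}\sum_{i_1,\dots,i_k\ {\rm distinct}}F_k[X_{i_1},\dots,X_{i_k}],\qquad (n)_k=\frac{n!}{(n-k)!}.
\]
The next lemma compares $\widehat F$ with the value of $F$ at a complex Gaussian perturbation of $\eta$. It requires only second moments of the data.

\begin{lemma}[Complex Gaussian domination]\label{l:dom}
Let $s=e/n$ or $s=1/(n-K+1)$. Let $\xi$ have independent real and imaginary parts, each $N(0,s\Sigma/2)$.
\begin{enumerate}
\item[{\rm(i)}] $E\widehat F=F(\eta)$ and $E\|\widehat F\|^2\le E\|F(\eta+\xi)\|^2$.
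\item[{\rm(ii)}] If $F$ is real-valued, then $\var\widehat F\le s\|\Sigma\|\,E|\nabla F(\eta+\xi)|^2$.
\item[{\rm(iii)}] If $F$ is real-valued and homogeneous of degree $k$, put $D=(|\eta|^2+\|\Sigma\|)^k|F_k|^2$. Then $\var\widehat F\le(k/n)D$ and $\var\{\widehat F-\nabla F(\eta)^\top\bar X\}\le(k/n)^2D$.
\end{enumerate}
\end{lemma}

To apply it, pair the units $(Z_i^0,M_i^0)$ and $(Z_i^1,M_i^1)$ from the two arms of the mediator study. If $\Gamma$ is known, the vectors
\begin{equation}\label{e:X}
X_i=\Gamma^{-1}(M_i^0-M_i^1)-(Z_i^0-Z_i^1)
\end{equation}
have mean $\theta$. Let $\widehat w_k$ be the $U$-statistic of $x\mapsto w_{k,x}$, and let $\widehat w=\sum_{k\le K}\widehat w_k$ with $K=\lfloor\sqrt{n_1}\rfloor$. Take a working regression $\widehat\mu$ with values in $[-1,1]$ that is independent of these data. The one-step estimator is
\begin{equation}\label{e:est}
\widehat\NIE=\langle\widehat\mu,1-\widehat w\rangle+\mathbb P_{n_0}\big[\{1-\widehat w(Z)\}\{Y-\widehat\mu(Z)\}\big].
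\end{equation}
Whatever $\widehat\mu$ is, the bias is at most $\sum_{k>K}|\theta|^k/\sqrt{k!}$, which vanishes faster than any power of $n_1$. No product of nuisance errors appears. The effect of dimension falls entirely on the variance.

\section{Estimation and Asymptotic Properties}

We first derive the efficiency bound in design (G) with known slopes, scaling the mediators so that $\Gamma=I$. Fix $d$, a vector $\theta_*$ supported on the first $d$ coordinates, and a function $\mu_*$ of the first $d$ instruments with $\sup|\mu_*|<1$. Let $\Omega_p$ be a covariance matrix with eigenvalues bounded away from zero and infinity. Suppose that it is block diagonal, with a fixed $d\times d$ block $\Omega_*$ and an otherwise arbitrary second block $\Omega_p'$.

Let $\mathcal N_\delta$ consist of the laws that satisfy Assumption~\ref{a:rand} and design (G) with
\[
\Gamma=I,\quad \cov(V)=\Omega_p,\quad Y\in\{-1,1\},\quad |\theta-\theta_*|\le\delta,\quad \sup|\mu-\mu_*|\le\delta .
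\]
Write $w_*=w_{\theta_*}$ and $v=1-\mu_*^2$, and let $\dot\Psi$ be the first $d$ coordinates of $\nabla\Psi_{\mu_*}(\theta_*)$. For fixed $p$ and $n_0/n_1\to\lambda$, the classical efficiency bound at the reference model is
\[
\sigma_{\rm cl}^2=E[v\,(w_*-1)^2]+2\lambda\,\dot\Psi^\top\Omega_*\dot\Psi .
\]
Its first term is the variance of the outcome residual term in the gradient of \citet{lw}. Its second term comes from estimating $\theta$.

\begin{theorem}[Efficiency bound with proportionally many mediators]\label{t:eff}
In this setting, let $n_1\to\infty$ with $n_0/n_1\to\lambda\in(0,\infty)$ and $2\tr(\Omega_p)/n_1\to\tau\in(0,\infty)$. Then
\[
\lim_{\delta\downarrow0}\liminf_{n_1\to\infty}n_0R(\mathcal N_\delta)=\lim_{\delta\downarrow0}\limsup_{n_1\to\infty}n_0R(\mathcal N_\delta)=\sigma_{\rm cl}^2+(e^\tau-1)\,E[v\,w_*^2].
\]
The estimator \eqref{e:est} attains this limit whenever $\lim_{\delta\downarrow0}\limsup_{n_1}\sup_{\mathcal N_\delta}E\|\widehat\mu-\mu_*\|^2=0$, and in particular with $\widehat\mu=\mu_*$.
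\end{theorem}

The constant $\tau$ is the total variance of the estimate $\bar X$ of $\theta$. In the series $e^\tau-1=\sum_{k\ge1}\tau^k/k!$, the first term is the analogue of the many-instrument correction of \citet{bekker}. The $k$th term is the cost of allowing a component of degree $k$ in the outcome regression. That cost is paid even at a reference model in which the component vanishes.

The bound can be read from first-stage strengths. With $F_j=2n_1/(\Omega_p)_{jj}$, the concentration parameter of instrument $j$, we have $\tau=\lim4\sum_j1/F_j$. Fifty genes with $F_j=100$ give $e^\tau\approx7.4$, and two hundred such genes give $e^\tau\approx3000$.

We now let $p$, $n_0$ and $n_1$ be arbitrary and the slopes unknown. For $a>0$, define
\[
H(a)=\frac1{n_1}+\frac1{n_0}\sum_{k\ge1}\frac{a^k}{k!}\min\Big\{\Big(1+\frac p{n_1}\Big)^k,\ p,\ n_0\Big\}.
\]

\begin{theorem}[Minimax rate with local instruments]\label{t:loc}
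There are $c,C>0$, depending only on $B$, such that for all $p$, $n_0$ and $n_1$,
\[
cH(c)\le R(\Ploc)\le CH(C).
\]
The lower bound holds even if $U$ is absent, $\Gamma$ is known, and $(Z,M,Y)$ is recorded in full for the exposed arm of the outcome study and the unexposed arm of the mediator study.
\end{theorem}

The three entries of the minimum correspond to three ways of treating the degree-$k$ component. The first is to weight the outcomes by $\widehat w_k$. The second is to learn the component from the outcome study for all values of $\theta$ at once, and then evaluate it without bias in the mediator study. The third is to ignore it. The last sentence of the theorem shows that neither separate observation nor unmeasured confounding is responsible for the rate.

\begin{corollary}[Trading one study for the other]\label{c:regimes}
The two bounds in Theorem~\ref{t:loc} differ by at most a factor $n_0^{o(1)}$, uniformly in $p$ and $n_1$. In addition:
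\begin{enumerate}
\item[{\rm(i)}] If $p=O(n_1)$, then $R(\Ploc)\asymp1/n_0+1/n_1$. If $n_0\asymp n_1\to\infty$, this rate requires $p=O(n_1)$.
\item[{\rm(ii)}] If $p\ge n_1^{1+\epsilon}$ for a fixed $\epsilon>0$, then $R(\Ploc)\asymp1/n_1+\min(1,p/n_0)$.
\item[{\rm(iii)}] As $n_0,n_1\to\infty$, $R(\Ploc)\to0$ if and only if $\min\{p/n_0,\ \log(1+p/n_1)/\log n_0\}\to0$.
\end{enumerate}
\end{corollary}

In particular, if $n_0\ge pn_1$, the risk has order $1/n_1$, as it does for a single mediator. The estimator that achieves this searches over exponentially many directions. The next result gives evidence that the search cannot be avoided, in the statistical query framework of \citet{kearns}.

A \emph{query procedure of order $A$} sees the whole mediator study. It learns about outcomes by choosing, adaptively, at most $p^A$ pairs $(f,t)$ with $|f|\le1$. For each pair it receives $E[f(Z,Y)\mid T=t]$ with an arbitrary error of size at most $p^{-A}$.

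\begin{proposition}[A statistical--computational gap]\label{p:sq}
Fix $\epsilon,A>0$. For all large $p$ with $p\ge n_1^{1+\epsilon}$, every query procedure of order $A$ has worst-case mean squared error over $\Ploc$ at least $c(\epsilon,A,B)>0$.
\end{proposition}

\section{Extension: instruments that act on every mediator}

If genes regulate one another, the instrument for one gene also moves its downstream targets, and $\Gamma$ is not diagonal. The bridge then depends on $\theta=\Gamma^{-1}\alpha$, where $\alpha=E[M(0)-M(1)]$. All $p^2$ entries of $\Gamma$ must be learned from the mediator study. We expand the inverse and the bridge together in one power series and apply Lemma~\ref{l:dom} to its coefficients.

\begin{theorem}[Minimax rate with a dense first stage]\label{t:dense}
There are $c,C,c_0>0$, depending only on $B$, such that for all $p$ and all $n_0\ge n_1$,
\[
c\,n_1^{-C/\log(2+p/n_1)}\le R(\Pden)\le C\,n_1^{-c/\log(2+p/n_1)}.
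\]
If $p\le c_0n_1$, then $c/n_1\le R(\Pden)\le C/n_1$. The lower bounds hold even if $U$ is absent and $\mu$ is known.
\end{theorem}

Thus root-$n_1$ estimation survives with order $n_1^2$ unknown first-stage coefficients and no outcome model. It fails once $p/n_1$ exceeds a constant, whereas with local instruments it holds for every bounded ratio. For $p=n_1^{1+\epsilon}$ the contrast is complete. With $\mu$ known, the risk has order $1/n_1$ for local instruments and stays bounded away from zero for dense ones. The obstruction is a chain of about $\log p/\log(p/n_1)$ hidden directions in mediator space. The exposure acts along this chain, and the mediator study cannot determine the sign with which its effect reaches the end.

\begin{remark}[Scope]
Theorems~\ref{t:loc} and \ref{t:dense} also hold for the natural direct effect. The total effect is estimable with mean squared error at most $2/n_0$, and it equals zero in the lower-bound constructions for both theorems. The exponent in Theorem~\ref{t:dense} is determined only up to a constant factor. We do not treat an unknown instrument law, invalid instruments, or confounders so pervasive that $\|\cov(M\mid T,Z)\|$ grows with $p$. The results concern mean squared error, and we give no limiting distribution or numerical study.
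\end{remark}

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We use three standard facts.
\begin{itemize}
\item[(F1)] Suppose the target is constant under each of two priors, the two values differ by $\Delta$, and the induced laws of the data have chi-square divergence $\chi^2$. Then the minimax risk is at least $\Delta^2/\{16(1+\chi^2)\}$ \citep[Chapter 2]{tsy}.
\item[(F2)] In a regular model indexed by $t\in[-h,h]$ with Fisher information $I(t)$, give $t$ the density $h^{-1}\cos^2(\pi t/2h)$. The Bayes risk for a smooth target $\psi(t)$ is at least $\{E\psi'(t)\}^2/\{EI(t)+\pi^2/h^2\}$ \citep{gl}.
\item[(F3)] An $m\times m$ standard Gaussian matrix $G$ satisfies $E\|G\|\le2\sqrt m$ and $P(\|G\|>2\sqrt m+t)\le2e^{-ct^2}$ \citep[Section 7.3]{versh}.
\end{itemize}

\section{Proofs of Lemmas~\ref{l:bridge} and \ref{l:dom}}

\begin{proof}[Proof of Lemma~\ref{l:bridge}]
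In both designs, $E[Y(1,M(1))]=\langle\mu,1\rangle$. In design (G), $\mu(z)=Ef_Y(\Gamma z+V,1,U,\varepsilon_Y)$, so $E[Y(1,M(0))]=E\mu(Z+\theta)=\langle\mu,w_\theta\rangle$.

In design (S), let $g(m,u)=E[f_Y(m,1,u,\varepsilon_Y)\mid U=u]$. Then
\[
\mu(z)=E\int g(m,U)\prod_j(P_{j,U}+z_j\Delta_{j,U})(dm_j).
\]
Averaging $(1+\theta_jZ_j)(P_{j,U}+Z_j\Delta_{j,U})$ over $Z_j$ gives $P_{j,U}+\theta_j\Delta_{j,U}$. The product of these measures is the law of $M(0)$ given $U$. Hence $\langle\mu,w_\theta\rangle=E[Y(1,M(0))]$ again.

For a multi-index $\beta$, let $\phi_\beta$ be the normalized Hermite polynomial in design (G). In design (S), let $\phi_\beta=z^\beta$ if $\beta\in\{0,1\}^p$, and $\phi_\beta=0$ otherwise. The nonzero $\phi_\beta$ are orthonormal, and $w_x=\sum_\beta x^\beta\phi_\beta/\sqrt{\beta!}$. Symmetric $k$-tensors have an orthonormal basis $(e_\beta)$, indexed by $\beta$ of total degree $k$, in which $x^{\otimes k}$ has coordinates $\sqrt{k!/\beta!}\,x^\beta$. Define $w_k[e_\beta]=\phi_\beta/\sqrt{k!}$, and let $w_k$ vanish on the orthogonal complement of the symmetric tensors.
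\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dom}]
By summing over an orthonormal basis, it suffices to treat real-valued $F$. Write $F(\eta+x)=\sum_jG_j[x,\dots,x]$ with $G_j$ symmetric. Substituting $X_i=\eta+(X_i-\eta)$ gives the Hoeffding decomposition
\[
\widehat F=\sum_j\binom nj^{-1}\sum_{i_1<\dots<i_j}G_j[X_{i_1}-\eta,\dots,X_{i_j}-\eta].
\]
The summands are orthogonal, and those with $j\ge1$ have mean zero. Put $a_j=j!\langle G_j,\Sigma^{\otimes j}G_j\rangle$. The term of order $j$ has second moment at most $a_j/(n)_j$. This is at most $s^ja_j$, because $(n)_j\ge(n-K+1)^j$ and $(n)_j\ge(n!)^{j/n}\ge(n/e)^j$.

Since $E\xi\xi^\top=0$ and $E\xi\bar\xi^\top=s\Sigma$, Wick's formula gives
\[
E|F(\eta+\xi)|^2=\sum_js^ja_j,\qquad sE|\Sigma^{1/2}\nabla F(\eta+\xi)|^2=\sum_jjs^ja_j .
\]
This proves (i) and (ii). In case (iii), $|G_j|\le\binom kj|\eta|^{k-j}|F_k|$ and $j!\binom kj/(n)_j\le(k/n)^j$. Therefore
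\[
a_j/(n)_j\le(k/n)^j\binom kj\|\Sigma\|^j|\eta|^{2(k-j)}|F_k|^2 .
\]
Sum over $j\ge1$ for the first bound and over $j\ge2$ for the second.
\end{proof}

\section{Proof of Theorem~\ref{t:eff}}

Constants in this section may depend on the reference model, $\lambda$ and $\tau$. The hypotheses imply $p\asymp n_1$.

\paragraph{Upper bound.} All remainders are uniform over $\mathcal N_\delta$. The vectors \eqref{e:X} have covariance $\Sigma=2\Omega_p$. Given $\widehat\mu$ and the mediator study, the estimator \eqref{e:est} has mean $\langle\mu,1-\widehat w\rangle$. By Lemma~\ref{l:dom}(iii), the part of $\langle\mu,\widehat w\rangle$ beyond its linear Hoeffding term has standard deviation at most $\sum_k(k/n_1)C^k/\sqrt{k!}=O(1/n_1)$. Truncation at $K$ changes the mean and the gradient by $o(1/n_1)$. Hence
\begin{equation}\label{e:medterm}
n_0E\{\langle\mu,1-\widehat w\rangle-\NIE\}^2=\frac{n_0}{n_1}\nabla\Psi_\mu(\theta)^\top\Sigma\nabla\Psi_\mu(\theta)+o(1)=2\lambda\dot\Psi^\top\Omega_*\dot\Psi+O(\delta)+o(1).
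\end{equation}

The expected conditional variance of \eqref{e:est} is at most $E\langle\bar v,(\widehat w-1)^2\rangle/n_0$, where $\bar v(z)=1-\mu(z)^2+E\{\mu(z)-\widehat\mu(z)\}^2$. The function $\bar v$ is bounded, and $\|\bar v-v\|\to0$ in the iterated limit. Apply Lemma~\ref{l:dom}(i) in $L^2(\bar v\,dP_Z)$ with $s=1/(n_1-K+1)$, and put $\zeta=\theta+\xi$.

For each fixed $a$, $Ee^{a|\zeta|^2}$ is eventually bounded, since $s\|\Sigma\|\to0$ and $s\tr\Sigma\to\tau$. The terms of $w_\zeta$ of degree above $K$ have total squared norm at most $2^{-K}e^{2|\zeta|^2}$, so they are negligible. A direct calculation gives
\[
|w_\zeta(z)|^2=e^{|\zeta|^2}w_{2\operatorname{Re}\zeta}(z),
\]
a function whose $L^2(P_Z)$ norm is at most $e^{3|\zeta|^2}$. It follows that
\[
E\langle\bar v,\widehat w^2\rangle\le E\big[e^{|\zeta|^2}\Psi_v(2\operatorname{Re}\zeta)\big]+C\|\bar v-v\|+o(1).
\]
Now $|\zeta|^2=|\theta|^2+\tau+o_P(1)$. Also, $\Psi_v$ depends only on the first $d$ coordinates, in which $\xi=o_P(1)$. By uniform integrability, the expectation on the right is
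\[
e^{\tau+|\theta|^2}\Psi_v(2\theta)+o(1)=e^\tau E[vw_*^2]+O(\delta)+o(1).
\]
Finally, $E\langle\bar v,\widehat w\rangle=\langle\bar v,w_\theta\rangle+o(1)$. In the iterated limit, $E\langle\bar v,(\widehat w-1)^2\rangle$ is therefore at most $E[v(e^\tau w_*^2-2w_*+1)]$. Adding \eqref{e:medterm} gives the upper bound.

\paragraph{Lower bound.} We hide a direction $u$ among the last $p-d$ coordinates and let both $\theta$ and $\mu$ depend on it.

\emph{Step 1: the prior.} Write $z=(x,z')$ with $x\in\mathbb R^d$. Let $(\omega_j,e_j)$ be the eigenvalues and orthonormal eigenvectors of $\Omega_p'$. With independent uniform signs $\epsilon_j$, define the unit vector $u=\sum_j\epsilon_j(\omega_j/\tr\Omega_p')^{1/2}e_j$.

Fix $r\in(0,\delta)$, $b\in\mathbb R^d$, bounded functions $a_1,a_2$ on $\mathbb R^d$, and a bounded function $g$ on $\mathbb R$ with standard Gaussian mean zero. For $|t|\le h$, set
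\[
\theta=(\theta_*+tb/\sqrt{n_0},\ ru),\qquad \mu=\mu_*+tf_u/\sqrt{n_0},\qquad f_u(z)=a_1(x)+a_2(x)g(u^\top z').
\]
Take $U=V\sim N(-\theta/2,\Omega_p)$. Let $Y=\pm1$ have conditional mean $\mu(M-V)$ if $T=1$ and zero if $T=0$. These laws belong to $\mathcal N_\delta$ for large $n_1$. Give $t$ the prior in (F2), independently of $u$.

Let $g_k$ be the normalized Hermite coefficients of $g$. Put $\kappa(y)=\sum_{k\ge1}g_k^2y^k$ and $m_g=\sum_{k\ge1}g_kr^k/\sqrt{k!}$. Then $E[g(u^\top Z')g(\tilde u^\top Z')]=\kappa(u^\top\tilde u)$ for unit vectors $u,\tilde u$, and $Eg(u^\top Z'+r)=m_g$. The scaled target $\psi(t)=-\sqrt{n_0}\,\NIE$ does not depend on $u$, and uniformly in $t$,
\[
\psi'(t)\to D:=b^\top\dot\Psi+E[a_1(w_*-1)]+m_gE[a_2w_*].
\]

\emph{Step 2: what the mediator study reveals.} The statistic $\bar X\sim N(\theta,2\Omega_p/n_1)$ is sufficient for the mediator study. Its last block $\bar X'$ is independent of its first block, and its law does not involve $t$. In the basis $(e_j)$, it amounts to independent observations $O_j\sim N(\sqrt{s_n}\,\epsilon_j,1)$, with $s_n\to s_\infty=r^2/\tau$.

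Let $u$ and $\tilde u$ be conditionally independent draws from the posterior given $\bar X'$. Unconditionally, the products $\epsilon_j\tilde\epsilon_j$ are independent, with mean $E\tanh^2(\sqrt{s_n}O_j)$. Since $\max_j\omega_j/\tr\Omega_p'\to0$ and $\tanh^2y\le y^2$,
\begin{equation}\label{e:rho}
u^\top\tilde u\to\rho\ \text{ in probability},\qquad 0<\rho\le s_\infty(1+s_\infty).
\end{equation}

\emph{Step 3: replacing the mixture by a product law.} For bounded $f$, let $L_f$ be the likelihood ratio of the exposed outcome sample under regression $\mu_*+tf/\sqrt{n_0}$, relative to regression $\mu_*$. With $E_*$ denoting expectation under the latter,
\[
E_*[L_fL_{\tilde f}]=\Phi\big(E[f\tilde f/v]\big),\qquad\Phi(y)=(1+t^2y/n_0)^{n_0}.
\]
Let $\bar L=E[L_{f_u}\mid\bar X']$ and $\bar f=E[f_u\mid\bar X']$. Put $J=E[a_1^2/v]+\kappa(u^\top\tilde u)E[a_2^2/v]$, which is the mean of $f_uf_{\tilde u}/v$ over $Z$. Expanding the square gives
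\[
E\,E_*(\bar L-L_{\bar f})^2=E\Phi(J)-2E\Phi(E[J\mid u,\bar X'])+E\Phi(E[J\mid\bar X']).
\]
The variable $J$ is bounded and, by \eqref{e:rho}, converges in $L^1$ to a constant. So do its conditional expectations. The function $\Phi$ is Lipschitz on bounded sets, uniformly in $n_0$ and $|t|\le h$. Hence the display tends to zero uniformly in $t$.

Consider the experiment in which, given $\bar X$, the exposed outcome sample is independent and identically distributed with regression $\mu_*+t\bar f/\sqrt{n_0}$. We have shown that its total variation distance from the true mixture experiment tends to zero, uniformly in $t$. The range of $\psi$ has bounded length, and an estimator may be projected onto it. The two Bayes risks therefore differ by $o(1)$.

\emph{Step 4: optimization.} The Fisher information of the new experiment converges uniformly in $t$ to
\[
I=\frac{b^\top\Omega_*^{-1}b}{2\lambda}+E[a_1^2/v]+\kappa(\rho)E[a_2^2/v].
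\]
Applying (F2) and letting $h\to\infty$ gives $\liminf n_0R(\mathcal N_\delta)\ge D^2/I$.

Take $b=2\lambda\Omega_*\dot\Psi$. Let $a_1$, $a_2$ and $g$ approach, in Gaussian $L^2$, the functions $v(w_*-1)$, $vw_*$, and the function with Hermite coefficients $g_k=(r/\rho)^k/\sqrt{k!}$ for $k\ge1$. Then $m_g$ and $\kappa(\rho)$ both tend to $e^{r^2/\rho}-1$. Thus $D$ and $I$ both tend to
\[
\sigma_{\rm cl}^2+(e^{r^2/\rho}-1)E[vw_*^2].
\]
By \eqref{e:rho}, $r^2/\rho\ge\tau/(1+r^2/\tau)$. Letting $r\downarrow0$ completes the proof. \qed

\section{Proofs of Theorem~\ref{t:loc}, Corollary~\ref{c:regimes} and Proposition~\ref{p:sq}}

Write $h_k=\min\{(1+p/n_1)^k,p,n_0\}$.

\paragraph{Upper bound in Theorem~\ref{t:loc}.} Split the mediator study in half. In the first half, estimate $\Gamma_{jj}$ by averaging $\frac12(M_{ij}-M_{i'j})(Z_{ij}-Z_{i'j})$ over disjoint pairs of exposed units. Move each estimate to a nearest point of $\{\gamma:1/B\le|\gamma|\le B\}$. The resulting diagonal matrix satisfies $E(\widehat\Gamma_{jj}-\Gamma_{jj})^2\le C/n_1$. Hence $\tilde\theta=\widehat\Gamma^{-1}\Gamma\theta$ satisfies $|\tilde\theta|\le B^3$ and
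\[
E|\tilde\theta-\theta|^2\le B^2\sum_j\theta_j^2E(\widehat\Gamma_{jj}-\Gamma_{jj})^2\le C/n_1 .
\]
As $\Psi_\mu$ is Lipschitz on balls, it suffices to estimate $\sum_{k\ge1}\psi_k$, where $\psi_k=\langle\mu,w_{k,\tilde\theta}\rangle$.

Condition on $\widehat\Gamma$ and form \eqref{e:X} with $\widehat\Gamma$ from the remaining $n\ge n_1/2$ pairs. These vectors have mean $\tilde\theta$ and covariance at most $CI$. Fix $1\le k\le n$. We give two estimators of $\psi_k$.

\emph{Weighting.} For $\xi$ in Lemma~\ref{l:dom} with $s=e/n$ and $\Sigma=CI$, the moments of the gamma distribution give $E|\xi|^{2k}\le\{C(p+k)/n\}^k$. Thus
\[
E\|\widehat w_k\|^2\le E|\tilde\theta+\xi|^{2k}/k!\le C^k(1+p/n_1)^k/k!.
\]
By Lemma~\ref{l:dom}(iii), $\var\langle f,\widehat w_k\rangle\le C^k/(k!\,n_1)$ whenever $\|f\|\le1$. The estimator $\mathbb P_{n_0}[Y\widehat w_k(Z)]$ is unbiased for $\psi_k$, with variance at most
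\[
\frac{C^k}{k!}\Big\{\frac1{n_1}+\frac{(1+p/n_1)^k}{n_0}\Big\}.
\]

\emph{Regression.} Let $\mathcal S$ be a $1/2$-net of the unit sphere with at most $5^p$ points. For $\mathbf u\in\mathcal S^k$, put $\phi_{\mathbf u}=\sqrt{k!}\,w_k[u_1\otimes\dots\otimes u_k]$, so that $\|\phi_{\mathbf u}\|\le1$. Let $\ell=2kp+1$, and suppose first that $\ell\le n_0$.

Let $\widehat m_{\mathbf u}$ be the median of the means of $Y\phi_{\mathbf u}(Z)$ over $\ell$ disjoint blocks of $\lfloor n_0/\ell\rfloor$ exposed units. Put $\mathcal E=\max_{\mathbf u}|\widehat m_{\mathbf u}-\langle\mu,\phi_{\mathbf u}\rangle|$. Chebyshev's inequality in each block and a union bound give, for $t\ge5$,
\[
P\big(\mathcal E>t\lfloor n_0/\ell\rfloor^{-1/2}\big)\le5^{kp}(2/t)^\ell\le(5/t)^3 .
\]
Hence $E\mathcal E^2\le Ckp/n_0$.

Let $\tilde\mu$ minimize $\max_{\mathbf u}|\widehat m_{\mathbf u}-\langle f,\phi_{\mathbf u}\rangle|$ over $f$ in the unit ball of the range of $w_k$. The projection of $\mu$ is feasible, so $|\langle\tilde\mu-\mu,\phi_{\mathbf u}\rangle|\le2\mathcal E$ for all $\mathbf u$. Passing from the net to the sphere costs a factor 2 in each argument. Also $\|\tilde\mu-\mu\|\le2$. Therefore
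\[
E\langle\tilde\mu-\mu,w_{k,\tilde\theta}\rangle^2\le\frac{C^k}{k!}\,\frac{\min(p,n_0)}{n_0}.
\]
If $\ell>n_0$, this bound holds with $\tilde\mu=0$. Estimate $\psi_k$ by $\langle\tilde\mu,\widehat w_k\rangle$. Since $\tilde\mu$ is independent of the mediator study, this adds variance at most $C^k/(k!\,n_1)$.

For each $k\le n$, use the estimator with the smaller bound. Its root mean squared error $e_k$ satisfies $e_k^2\le(C^k/k!)(1/n_1+h_k/n_0)$. We have $(\sum_ke_k)^2\le\sum_k2^ke_k^2$, and the omitted terms satisfy $\sum_{k>n}|\psi_k|\le\sum_{k>n}B^{3k}/\sqrt{k!}\le C/\sqrt{n_1}$. This proves the upper bound.

\paragraph{Lower bound in Theorem~\ref{t:loc}.} We use a submodel without $U$. In design (G), take $\Gamma=I$ and $V\sim N(0,I)$. In design (S), let $M_j=\pm1$ have conditional mean $\{Z_j+(1-T)\theta_j\}/B$, which lies in $[-1/2,1/2]$ when $|\theta|\le1$. Let $Y=\pm1$ have conditional mean $\nu(M)$ if $T=1$ and zero if $T=0$.

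Reveal $(Z,M,Y)$ in the two arms named in the theorem. Only the unexposed mediator sample $\mathcal D$ is informative about $\theta$. Only the exposed outcome sample is informative about $\nu$. Under exposure, the $M_j$ are independent, identically distributed and symmetric.

Comparing $\theta=0$ with $\theta=n_1^{-1/2}e_1$ at $\nu(m)=\sin m_1$ gives $R\ge c/n_1$ by (F1). Comparing $\nu=0$ with $\nu(m)=n_0^{-1/2}\sin m_1$ at $\theta=e_1$ gives $R\ge c/n_0$.

\emph{Step 1: a hidden interaction of order $k$.} Fix $2\le k\le p$, let $m=\lfloor p/k\rfloor$, and choose disjoint blocks $J_1,\dots,J_k$ of $m$ coordinates. Draw independent uniform signs $\epsilon_j$. Set $\theta_j=\epsilon_j/\sqrt{km}$ on the blocks and $\theta_j=0$ elsewhere. Define
\[
g_\epsilon(M)=\prod_{b=1}^k\sin\Big(t\sum_{j\in J_b}\epsilon_jM_j\Big),\qquad t=(2m)^{-1/2}.
\]
We compare $\nu=0$ with $\nu=\delta g_\epsilon$, where $\delta\le1$, using the same prior on $\theta$ under both hypotheses.

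By symmetry, $E[g_\epsilon\mid T=1]=0$. Also $E[g_\epsilon\mid T=0]=(\operatorname{Im}\varphi^m)^k$, where
\[
\varphi=\exp\Big(-t^2+\frac{it}{\sqrt{km}}\Big)\ \text{ in (G)},\qquad\varphi=\cos t+\frac{i\sin t}{B\sqrt{km}}\ \text{ in (S)}.
\]
In both designs, $|\varphi|^m\ge1/2$ and $m\arg\varphi\in[c/\sqrt k,1]$. The two values of the NIE are therefore free of $\epsilon$. Their squared difference is at least $\delta^2(c/k)^k\ge\delta^2(c/e)^k/k!$.

\emph{Step 2: correlations.} Let $\epsilon,\tilde\epsilon$ be conditionally independent posterior draws given $\mathcal D$. Put $\eta_j=\epsilon_j\tilde\epsilon_j$, and let $\bar\eta_b$ be its average over $J_b$. Coordinate $j$ of $\mathcal D$ depends only on $\epsilon_j$, so the $\eta_j$ are independent unconditionally. If $f_\pm$ are the densities of that coordinate given $\epsilon_j=\pm1$, then
\[
0\le E\eta_j=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2\le{\rm KL}(f_+,f_-)\le Cn_1/p .
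\]
Thus $E\eta_j\le\rho:=\min(1,Cn_1/p)$.

Suppose the two sign vectors disagree in $l$ places of block $b$. We use $\sin(x+y)\sin(x-y)=(\cos2y-\cos2x)/2$. It shows that the product of the two sines for this block has mean $(\gamma^l-\gamma^{m-l})/2$ under exposure, where $\gamma=E[\cos(2tM_j)\mid T=1]$. In both designs $0\le\gamma\le1$ and $1-\gamma\le2/m$. This mean is therefore at most $|m-2l|/m=|\bar\eta_b|$ in absolute value. Consequently,
\begin{equation}\label{e:corr}
|Q|\le\prod_{b=1}^k|\bar\eta_b|,\qquad\text{where }Q=\int g_\epsilon g_{\tilde\epsilon}\,dP_{M\mid T=1}.
\end{equation}

\emph{Step 3: the divergence.} The law of $\mathcal D$ is the same under both hypotheses. With $\Lambda=n_0\delta^2$, it follows that
\[
1+\chi^2=E(1+\delta^2Q)^{n_0}\le Ee^{\Lambda|Q|}.
\]
Let $x^2=k^{-1}\sum_b\bar\eta_b^2\le1$ and $y^2=k^{-1}\sum_b(\bar\eta_b-E\bar\eta_b)^2$, so that $x\le\rho+y$. The arithmetic--geometric mean inequality gives $|Q|\le x^k$. Treating $y\le\rho$ and $y>\rho$ separately, and using $k\ge2$, gives $x^k\le(2\rho)^k+4y^2$.

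The variables $\bar\eta_b-E\bar\eta_b$ are independent and sub-Gaussian with variance proxy $1/m$. Choose $\Lambda=\min\{(2\rho)^{-k},m/8,n_0\}$. Then
\[
1+\chi^2\le e\,\{1-8\Lambda/(km)\}^{-k/2}\le e\,(1-1/k)^{-k/2}\le2e .
\]
Since $1/\rho\ge c(1+p/n_1)$ and $m\ge2^{-k}p$, we have $\Lambda\ge c^kh_k$. Fact (F1) now gives
\begin{equation}\label{e:lowk}
R(\Ploc)\ge\frac{c^k}{k!}\,\frac{h_k}{n_0}\qquad(2\le k\le p).
\end{equation}
For $k>p$, we have $h_k\le k$, so \eqref{e:lowk} follows from $R\ge c/n_0$. For $k=1$, it follows from $h_1\le h_2$, after decreasing $c$. Averaging \eqref{e:lowk} over $k\ge1$ with weights $2^{-k}$ and using $R\ge c/n_1$ completes the proof. \qed

\begin{proof}[Proof of Corollary~\ref{c:regimes}]
Let $K=\lceil2\log n_0/\log\log n_0\rceil$. For large $n_0$, the terms of $H(C)$ with $k>K$ sum to at most $1/n_0$. The others sum to at most $(C/c)^KH(c)$. Since $H(c)\ge c/n_0$ and $(C/c)^K=n_0^{o(1)}$, the first claim follows.

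For (i), $1\le h_k\le(1+p/n_1)^k$, and $h_1\to\infty$ along any subsequence on which $p/n_1\to\infty$. For (ii), $h_k\le\min(p,n_0)$, with equality once $k\ge(1+\epsilon)/\epsilon$. For (iii), dominated convergence shows that $H(a)\to0$ if and only if $h_k/n_0\to0$ for every fixed $k$. This is equivalent to the stated condition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sq}]
Use the construction above with $\delta=1$ and a fixed $k$. Run the procedure with the exact answers for $\nu=0$. Its queries are then functions of $\mathcal D$ and of independent randomness.

Queries about the unexposed arm have the same answer under both hypotheses. For the exposed arm, the two answers differ by $\Delta_f=\int f_1(z)g_\epsilon(m)\,dP_{Z,M\mid T=1}$, where $f_1(z)=\{f(z,1)-f(z,-1)\}/2$. The posterior second-moment operator of $g_\epsilon$ has Hilbert--Schmidt norm $E[Q^2\mid\mathcal D]^{1/2}$, which bounds its operator norm. By \eqref{e:corr},
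\[
E\Delta_f^2\le(EQ^2)^{1/2}\le(\rho^2+1/m)^{k/2}.
\]
Under the hypothesis of the proposition, $\rho^2+1/m$ is at most a fixed negative power of $p$ for large $p$, with an exponent that does not depend on $k$. For $k$ large enough, the probability that some query has $|\Delta_f|>p^{-A}$ is thus at most $p^{3A}(\rho^2+1/m)^{k/2}=o(1)$.

Outside this event, the same answers are valid under both hypotheses, so the output is the same. The two values of the NIE differ by at least $(c/k)^{k/2}$, which proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{t:dense}}

\paragraph{Upper bound.} We may assume that $n_1$ is large. Form $n=\lfloor n_1/2\rfloor$ disjoint groups, each with one unexposed and two exposed units of the mediator study. Each group gives
\[
X_i=\Big(M^0-M^1,\ \tfrac12(M^1-\tilde M^1)(Z^1-\tilde Z^1)^\top\Big),\qquad EX_i=(\alpha,\Gamma).
\]
The second component equals $\Gamma NN^\top+V'N^\top$, where $N$ is standard normal and $V'$ is independent of $N$, centered, and has covariance $\cov(V)$. For any matrix $A$,
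\[
\var(N^\top A^\top\Gamma N)\le2B^2|A|^2,\qquad E(V'^\top AN)^2\le B^2|A|^2 .
\]
Hence $\cov(X_i)\preceq CI$ on $\mathbb R^{p+p^2}$.

For complex $(a,A)$ and a complex scalar $x$, put
\[
Q(A)=I-A^\top A/B^2,\qquad\vartheta(x)=x\{I-xQ(A)\}^{-1}A^\top a/B^2,\qquad w_{\vartheta(x)}=1+\sum_{l\ge1}x^lF^{(l)}(a,A).
\]
Each $F^{(l)}$ is a polynomial of degree at most $2l$ with real coefficients in $L^2(P_Z)$. At $(a,A)=(\alpha,\Gamma)$, we have $\|Q(\Gamma)\|\le1-B^{-4}$ and $\vartheta(1)=\theta$.

Let $r=|a-\alpha|+\|A-\Gamma\|$, and fix $1-B^{-4}<\varrho_1<\varrho_2<\varrho<1$. Then
\[
\|Q(A)\|\le1-B^{-4}+(2Br+r^2)/B^2\le\varrho_1(1+C_1r^2),\qquad|A^\top a|\le C(1+r^2).
\]
Thus $\vartheta$ is holomorphic and bounded by a constant on the disc $|x|\le1/\{\varrho_2(1+C_1r^2)\}$. Cauchy's estimate gives $\|F^{(l)}(a,A)\|\le C\{\varrho_2(1+C_1r^2)\}^l$. Apply Cauchy's estimate again, on a small fixed disc in an arbitrary direction $(a',A')$ of unit Euclidean norm. This yields
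\[
\|F^{(l)}(a,A)\|+|\nabla\langle\mu,F^{(l)}(a,A)\rangle|\le C(\varrho+Cr^2)^l .
\]

Under the perturbation $\xi$ of Lemma~\ref{l:dom}, fact (F3) gives $(Er^{4l})^{1/(2l)}\le C(p+l)/n_1$. Estimate the NIE by $-\sum_{l\le L}\mathbb P_{n_0}[Y\widehat{F^{(l)}}(Z)]$, where $2L\le n$. By Lemma~\ref{l:dom}(i)--(ii) and $n_0\ge n_1$, its root mean squared error is at most
\[
C\varrho^L+\frac C{\sqrt{n_1}}\sum_{l\le L}\Big\{\varrho+\frac{C(p+L)}{n_1}\Big\}^l .
\]
If $p\le c_0n_1$ with $c_0$ small, take $L=\lceil\log n_1/\log(1/\varrho)\rceil$. The sum is then bounded, and $R\le C/n_1$. In general the sum is at most $(2+p/n_1)^{C_2L}$. Taking $L=\lfloor\log n_1/\{4C_2\log(2+p/n_1)\}\rfloor$ bounds the error by $C\varrho^L+Cn_1^{-1/4}$, which gives the stated upper bound.

\paragraph{Lower bound.} The first two-point comparison in Section S3 gives $R\ge c/n_1$ even when $\mu$ is known. This settles the case $p\le C_0d$, where $d=2n_1$ and $C_0$ is any fixed constant. Assume from now on that $p>C_0d$ with $C_0$ large, and set
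\[
L=1+\lceil2\log p/\log(p/d)\rceil .
\]
For large $C_0$, we have $d+L+2\le p$ and $L^210^L\le40^L\le1600\,p^{1/4}$.

\emph{Step 1: the priors.} Let $W$ be a $p\times p$ matrix of independent $N(0,1/p)$ entries. Take $\Gamma=I-W/10$, $\alpha=e_1$ and $V=0$. Condition~\ref{c:bound} holds when $\|W\|\le3$, and then $\|\Gamma^{-1}\|\le10/7$.

Let $q_0=e_1$, and let $q_{l+1}$ be the normalized component of $Wq_l$ orthogonal to $q_0,\dots,q_l$. Under the two priors, indexed by $\pm$, set
\[
b=\pm\epsilon q_L+N,
\]
where $N\sim N(0,I/p)$ is independent and $\epsilon$ is chosen below. Let $Y=\pm1$ have conditional mean $\sin(b^\top\Gamma^{-1}M)$ if $T=1$ and zero if $T=0$. Then
\[
\mu(z)=\sin(b^\top z),\qquad\NIE=-e^{-|b|^2/2}\sin(b^\top\theta).
\]

Let $\Pi$ be the orthogonal projection onto the span of the $d$ instrument vectors in the mediator study. It is uniformly distributed and independent of $W$. Let $\mathcal F$ be the $\sigma$-field generated by those vectors and $W\Pi$. The mediator study is $\mathcal F$-measurable, and $b$ determines both $\mu$ and the law of the outcome study. We may therefore suppose that the analyst observes $(\mathcal F,b)$.

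\emph{Step 2: two rounds of conditioning.} We use the following consequence of rotation invariance. Suppose that the action of $W$ on a subspace has been revealed, possibly sequentially. If a unit vector orthogonal to that subspace is determined by what has been revealed, its image under $W$ is $N(0,I/p)$ and independent of everything revealed.

First, this shows that $Wq_0,\dots,Wq_L$ are independent $N(0,I/p)$ vectors. Hence $r_l=q_{l+1}-Wq_l$ satisfies $E|r_l|^2\le C(l+1)/p$.

Second, let $u_0,\dots,u_L$ be the Gram--Schmidt orthonormalization of $(I-\Pi)q_0,\dots,(I-\Pi)q_L$, and put $g_l=Wu_l$. We have $Wq_l=W\Pi q_l+W(I-\Pi)q_l$, and $(I-\Pi)q_l$ lies in the span of $u_0,\dots,u_l$. By induction, $q_l$ and $u_l$ are determined by $\mathcal F$ and $g_0,\dots,g_{l-1}$. Thus $g_0,\dots,g_L$ are independent $N(0,I/p)$ vectors that are independent of $\mathcal F$.

Let $\beta=1-d/p$ and $G_{jl}=q_j^\top(I-\Pi)q_l$ for $j,l\le L$. The $q_l$ are orthonormal and independent of $\Pi$, and each entry of a uniform projection has variance at most $1/p$. Hence $\Delta=|G-\beta I|$ satisfies $E\Delta^2\le(L+1)^2/p$.

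Suppose $\Delta\le1/4$, so that $G\succeq I/4$. The projection of $(I-\Pi)q_l$ onto the span of its predecessors then has squared norm at most $4\Delta^2$. The remaining component has squared norm $\beta+O(\Delta)$. Therefore $|(I-\Pi)q_l-\sqrt\beta\,u_l|\le C\Delta$.

By these bounds, (F3) and Markov's inequality, the following hold together on an event $\mathcal A$ of probability at least $0.99$, once $C_0$ is large:
\begin{gather*}
\|W\|\le3,\qquad\|\Pi W\Pi\|\le(d/p)^{1/4},\qquad\sum_{l\le L}(|r_l|+|r_l'|)\le CL^2/\sqrt p,\\
\text{where }\ r_l'=q_{l+1}-W\Pi q_l-\sqrt\beta\,g_l .
\end{gather*}

\emph{Step 3: the sign is hidden.} Iterating the definition of $r_l'$ gives
\[
q_L=\zeta+(W\Pi)^Lq_0+\sum_{l<L}(W\Pi)^{L-1-l}r_l',\qquad\zeta=\sqrt\beta\sum_{l<L}(W\Pi)^{L-1-l}g_l .
\]
For $j\ge1$, $(W\Pi)^j=W\Pi(\Pi W\Pi)^{j-1}$, which has norm at most $3(d/p)^{(j-1)/4}$ on $\mathcal A$. By the choice of $L$, it follows that $|q_L-\zeta|\le C_1L^2/\sqrt p$ on $\mathcal A$, for an absolute constant $C_1\ge1$.

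Take $\epsilon=1/(100C_1L^2)$. Replacing $q_L$ by $\zeta$ in the definition of $b$ changes the law of $(\mathcal F,b)$ by at most
\[
P(\mathcal A^c)+\epsilon\sqrt p\cdot C_1L^2/\sqrt p\le0.02
\]
in total variation. Given $\mathcal F$, the vector $\zeta$ is a centered Gaussian. After the replacement, the two laws therefore coincide. The original two laws are thus within $0.04$ of each other.

\emph{Step 4: the sign determines the effect.} A telescoping sum gives
\[
\Gamma\sum_{l\le L}10^{-l}q_l=q_0-10^{-L-1}q_{L+1}+\sum_{l\le L}10^{-l-1}r_l .
\]
Since $\theta=\Gamma^{-1}q_0$, on $\mathcal A$ we obtain $q_L^\top\theta\ge\frac67\,10^{-L}-CL^2/\sqrt p$.

With probability at least $0.95$, the event $\mathcal A$ holds, $|N^\top\theta|\le C/\sqrt p$ and $|b|\le2$. Recall that $L^210^L\le1600p^{1/4}$ and that $p$ is large. On this event, $\frac12\epsilon10^{-L}\le\pm b^\top\theta\le1$. The law then belongs to $\Pden$, and the NIE has sign $\mp$ and magnitude at least $c\,40^{-L}$.

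Use the sign of an arbitrary estimator to test between the two priors. By Step 3, its two error probabilities sum to at least $0.96$. Under one of the priors, it therefore errs on the event above with probability at least $0.43$. Hence $R(\Pden)\ge c\,1600^{-L}$. Finally,
\[
L\le4+\frac{2\log d}{\log(p/d)}\le C+\frac{C\log n_1}{\log(2+p/n_1)},
\]
which gives the stated bound. \qed

\end{document}
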